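# Adaptive $\mathbb L^1$ density estimation on the real line with leading constant one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $\mathbb R$ under $\mathbb L^1$ loss when it lies in a weak or strong Besov class and satisfies a tail dominance condition with positive exponent. Adaptation was known to be possible up to an unspecified constant factor. We show that this factor can be replaced by $1+o(1)$: when the two radii of the class are large enough, a single estimator does asymptotically as well as the minimax estimator of any class with strictly larger radii. For countable families of convex classes of this kind, the radii need not be enlarged. The estimator is a theoretical one. We also find the logarithmic factors in the critical cases that were left open.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with distribution $P$ and density $f$. For a set $\mathcal F$ of densities and an estimator $\hat f$, put
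$$\mathcal R_n(\hat f,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|f-\hat f\|_1,\qquad \mathcal R_n(\mathcal F)=\inf_{\hat f}\mathcal R_n(\hat f,\mathcal F).$$
An estimator adapts to a family of classes when the ratio of these two quantities stays bounded on each class. We ask whether the ratio can be brought down to one.

On the real line, the tails of $f$ matter as much as its smoothness, see [JLL04, RBRTM11]. Goldenshluger and Lepski [GL14] introduced a tail dominance condition and obtained the rates up to logarithmic factors. The work closest to ours is that of Sart [Sar23]. His Theorem 2 provides a wavelet estimator that is rate optimal on weak Besov classes with weakly dominated tails, even when $f$ is unbounded or the integrability index $p$ is below one. Its risk exceeds the minimax risk by at most an unspecified factor.

Adaptation with constant one is well understood for the $\mathbb L^2$ loss on Sobolev classes [Efr85, Gol92]. One route is to split the sample and aggregate good estimators [Nem00, RT07]. For the $\mathbb L^1$ loss, this route meets an obstacle. Minimum distance selection loses a factor $3$ [Yat85, DL01]. Without assumptions on $f$ no selection rule does better, and no rule at all goes below $2$ [BKM19]. The same factors appear for piecewise polynomial estimators [ADLS17, HJOR22]. We know of no earlier result giving adaptation with constant one for this loss on the classes studied here.

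We get around the obstacle by estimating the loss of each candidate. An $\mathbb L^1$ distance can be estimated slightly better than the underlying function, because polynomial approximation gains a logarithmic factor in the sample size. This was discovered in [LNS99] and developed in [CL11, HJM20] and, for discrete distributions, in [VV11, JHW18]. The gain is small, but it allows a vanishing fraction of the sample to measure the losses with an error negligible compared with the minimax risk.

Our results concern the classes $\mathcal F(R,M)$ of [Sar23] with tail exponent $\theta>0$, in all their weak and strong versions. Here $R$ is the smoothness radius and $M$ the tail radius.

- We build one estimator such that, for $R,M$ large enough and every $\varepsilon>0$,
$$\mathcal R_n(\hat f,\mathcal F(R,M))\le(1+o(1))\,\mathcal R_n(\mathcal F(R+\varepsilon,M+\varepsilon)).$$
This follows from Theorem 2. Corollaries 3 and 4 say what we obtain when $\varepsilon=0$.
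- The main tool is an oracle inequality with leading constant $1+o(1)$, valid on these classes for an arbitrary list of estimators that is not too long (Theorem 5).
- We determine the order of the minimax risk in the critical cases not covered by [Sar23] (Proposition 1). For large Besov balls with $p\in(1/2,1)$ and $\alpha=(1-p)/(2p-1)$, it is $n^{-(1-p)}(\log n)^{2-1/p}$. This answers a question raised in Section 3.2 of that paper.

The selection rule is described in Section 2, and the results are stated in Section 3. Section 4 proves the main theorem. The remaining proofs are in the appendices.

The letters $c,C$ denote positive quantities that may vary between occurrences, and $a\lesssim b$ means $a\le Cb$. Unless stated otherwise, they may depend on the basis and on the parameters of the class, but not on $n$ or $f$. We take $n$ large throughout.

## 2. Estimation procedure

### 2.1. Bi-orthogonal wavelet basis

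We use the same bases as [Sar23], see [CDF92]. The functions $\phi=1_{[0,1]},\psi,\bar\phi,\bar\psi$ are bounded and supported in $[-c_0,c_0]$ for an integer $c_0$. We have $\int\bar\psi=0$, and $\psi$ is orthogonal to the polynomials of degree less than an integer $\tau\ge1$. Either $\bar\phi,\bar\psi$ have Lipschitz derivatives of order $\tau-1$, or the basis is the Haar basis and $\tau=1$.

We adopt a normalisation suited to $\mathbb L^1$. For $j\ge0$ and $l\in\mathbb Z$, let
$$\psi_{j,l}(x)=\psi(2^jx-l),\qquad\bar\psi_{j,l}(x)=2^j\bar\psi(2^jx-l),$$
and let $\psi_{-1,l}=\phi(\cdot-l)$, $\bar\psi_{-1,l}=\bar\phi(\cdot-l)$. Any integrable $f$ has the expansion
$$f=\sum_{j\ge-1}\sum_{l\in\mathbb Z}b_{j,l}\bar\psi_{j,l},\qquad b_{j,l}=b_{j,l}(f)=\int f\psi_{j,l},$$
which converges in $\mathbb L^1$ [Sar23, Appendix H]. The sum over $j<J$ is a locally finite combination of the functions $\bar\phi(2^J\cdot-l)$.

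### 2.2. Outline

For a candidate $g$ and a countable partition $\pi$ of $\mathbb R$,
$$\sum_{A\in\pi}\Big|P(A)-\int_Ag\Big|\le\|f-g\|_1 .$$
We estimate the left-hand side with a small downward bias, and then maximize over a family of partitions. The result can overestimate the loss only through random fluctuations. It is accurate as soon as one partition of the family is good.

Two lemmas make this possible. They are proved in Appendix A. We write $\nu_t(x)=\min\{x,\sqrt{x/t}\}$.

**Lemma 1.** *There are universal constants $C,D_0$ with the following property. For all integers $D\ge D_0$, $m\ge D^3$ and every $q\ge0$, there is a function $S_q$ on $\{0,\dots,m\}$ such that $S_q(0)=q$, $|S_q(i+1)-S_q(i)|\le C7^D/m$, and*
$$0\le|x-q|-\mathbb E S_q(N)\le C\nu_{m\sqrt D}(x)$$
*whenever $x\in[0,1]$ and $N$ is binomial with parameters $(m,x)$.*

The reduction of the bias is the phenomenon of [JHW18]. We also need the bias to have a fixed sign and the increments to be bounded.

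**Lemma 2.** *Let $I$ be an interval, $E\subset\mathbb L^1(I)$ a linear space of dimension at most $d$, and $T\ge1$ an integer. There is a partition of $I$ into at most $T^d$ Borel sets $A$ such that, for all $e\in E$,*
$$\sum_A\Big|\int_Ae\Big|\ge(1-4d^2/T)\int_I|e| .$$

### 2.3. Selection rule

Set $d=2c_0+4$ and
$$m=\lfloor n(\log n)^{-1/8}\rfloor,\quad n'=n-m,\quad D=\lfloor(\log n)^{1/2}\rfloor,\quad T=\lfloor(\log n)^{1/(16d)}\rfloor .$$
Let $\mathcal G$ be a finite list of non-negative integrable estimators based on $X_1,\dots,X_{n'}$.

Put $U_k=(k,k+1]$ and $U_k^*=[k-2c_0,k+1+2c_0]$. Let $\mathbb Z_j(k)$ be the set of $l$ such that the support of $\bar\psi_{j,l}$ meets $U_k$. For these $l$, $\psi_{j,l}$ is supported in $U_k^*$.

Divide $X_1,\dots,X_{n'}$ into two halves. Let $N_k$ be the number of points of the first half in $U_k^*$, and set $\hat h_k=2^i/n$ where $2^i\le1+N_k<2^{i+1}$. Let $\hat b_{j,l}$ be the average of $\psi_{j,l}$ over the second half.

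A *tuning* $\lambda$ assigns to each possible value of $\hat h_k$ a pair $(J,t)$, where $J\in\{0,\dots,n\}$ and $\log_2t\in\{-n,\dots,n\}$. The set $\Lambda$ of tunings satisfies $\log|\Lambda|\lesssim\log^2n$. Given $\lambda$, write $(J_k,t_k)=\lambda(\hat h_k)$ and
$$\tilde f_k=\sum_{j\ge J_k}\ \sum_{l\in\mathbb Z_j(k)}\hat b_{j,l}\,1_{\{|\hat b_{j,l}|>(j-J_k+1)^2t_k\}}\,\bar\psi_{j,l}.$$
This sum is finite. Thresholds that grow from a base level go back to [DJ96].

Fix $g\in\mathcal G$. Cut each $U_k$ into $2^{J_k}$ equal intervals. On each of them, apply Lemma 2 to the space spanned by the restrictions of $g$, $\tilde f_k$ and the functions $\bar\phi(2^{J_k}\cdot-l)$. Its dimension is at most $d$. This yields a countable partition $\pi(g,\lambda)$ of $\mathbb R$.

Let $N(A)$ be the number of points among $X_{n'+1},\dots,X_n$ that fall in $A$. We define
$$\hat L(g,\lambda)=\sum_{A\in\pi(g,\lambda)}S_{\int_Ag}(N(A)),\qquad\hat L(g)=\max_{\lambda\in\Lambda}\hat L(g,\lambda).$$
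The selected estimator $\hat g$ is the first minimizer of $\hat L$ in $\mathcal G$.

## 3. Theoretical results

### 3.1. Classes of functions

Let $\|x\|_{p,p}$ be the $\ell^p$ quasi-norm of a sequence. Let $\|x\|_{p,\infty}=\sup_{t>0}t\,|\{l:|x_l|\ge t\}|^{1/p}$ be the weak one. Both are the supremum norm when $p=\infty$. Put
$$\sigma=\alpha+1-1/p,\qquad F_{j,l}=\int_{2^{-j}(l-1/2)}^{2^{-j}(l+1/2)}|f| .$$
For $u\in\{p,\infty\}$ and $v\in\{\theta,\infty\}$, define
$$|f|_B=\sup_{j\ge0}2^{j\sigma}\|b_{j,\cdot}\|_{p,u},\qquad|f|_T=\sup_{j\ge0}2^{-j(1/\theta-1)}\|F_{j,\cdot}\|_{\theta,v}.$$
The class $\mathcal F(R,M)=\mathcal F_{\alpha,p,\theta}(R,M)$ consists of the densities with $|f|_B\le R$ and $|f|_T^\theta\le M$.

Each of the two conditions is weak or strong, so there are four types of classes. Theorem 2 of [Sar23] concerns $v=\infty$, with $u=\infty$ if $p\ne1$ and $u=1$ if $p=1$. All our statements hold for the four types, under the conditions
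$$p\in(0,\infty],\quad(1/p-1)_+<\alpha<\tau,\quad\theta\in(0,1),\quad\theta\le p,\quad R>0,\quad M\ge1.\tag{1}$$

We shall use the following fact: $\|\cdot\|_{p,u}^{p/(p+1)}$ is subadditive, the exponent being $1$ when $p=\infty$. In the weak case, it follows by optimizing over $a\in(0,1)$ in the inclusion $\{|x+y|\ge t\}\subset\{|x|\ge at\}\cup\{|y|\ge(1-a)t\}$. Hence
$$|\cdot|_B^{p/(p+1)}\ \text{ and }\ |\cdot|_T^{\theta/(\theta+1)}\ \text{ are subadditive.}\tag{2}$$
We also fix a $C^\infty$ density $\chi$, supported in $[0,1]$, with $\chi\ge1$ on $[1/3,2/3]$. Both $|\chi|_B$ and $|\chi|_T$ are finite.

### 3.2. Minimax rates

Let $\gamma_0=\alpha/(2\alpha+1)$ and $\theta_0=\alpha/(2\alpha+1-1/p)$. Set
$$\rho_n=n^{-\gamma}(\log n)^\kappa,\qquad\gamma=\begin{cases}\gamma_0&\text{if }\theta\le\theta_0,\\ \alpha(1-\theta)/(\alpha+1-\theta/p)&\text{if }\theta>\theta_0.\end{cases}$$
Note that $\gamma\le\min\{\gamma_0,1-\theta\}$. We take $\kappa=0$ when $\theta\ne\theta_0$. When $\theta=\theta_0$, it is given by the table below.

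| | weak tails ($v=\infty$) | strong tails ($v=\theta$) |
|---|---|---|
| $u=p=1$ | $2\alpha/(2\alpha+1)$ | $0$ |
| otherwise | $1$ | $1/(p(2\alpha+1))$ |

**Proposition 1.** *Under (1), $\mathcal R_n(\mathcal F(R,M))\lesssim\rho_n$. There are $R_0,M_0$, depending only on $\alpha,p,\theta$ and the basis, such that $\mathcal R_n(\mathcal F(R,M))\gtrsim\rho_n$ when $R\ge R_0$ and $M\ge M_0$.*

The proof is in Appendix B. Compared with [Sar23], the new cases are the weak Besov classes with $p=1$ and the last entry of the table.

By Proposition 1 of [Sar23], the densities of a large ball of $B^\alpha_{p,\infty}$ with $p<1$ form a set lying between two classes with $\theta=u=v=p$. The critical case is then $\alpha=(1-p)/(2p-1)$, and the rate is $n^{-(1-p)}(\log n)^{2-1/p}$. A logarithm is therefore necessary, but the factor $\log n$ in inequality (16) of [Sar23] is too large.

### 3.3. Adaptation with leading constant one

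Consider all non-empty classes $\mathcal F'=\mathcal F_{\alpha',p',\theta'}(R',M')$, of the four types, such that $\theta'\in(0,1)$ and $\alpha',1/p',\theta',R',M'$ are multiples of $1/n$ in $[0,n]$. For each of them, choose an estimator $g$ based on $n'$ observations with
$$\mathcal R_{n'}(g,\mathcal F')\le\mathcal R_{n'}(\mathcal F')+1/n .$$
We may assume that $g\ge0$ and $\|g\|_1\le2$. Indeed, the loss does not increase if we take the positive part and replace it by zero when its norm exceeds $2$.

Our estimator $\hat f$ is the one selected from this list by the rule of Section 2.3. It depends only on the data and the basis.

**Theorem 2.** *Assume (1). There are $c,C>0$ such that, for every $\varepsilon\in(0,1]$ and all $n\ge n_0$,*
$$\mathcal R_n(\hat f,\mathcal F(R,M))\le\mathcal R_n(\mathcal F(R+\varepsilon,M+\varepsilon))+C\rho_n(\log n)^{-c}.$$
*Here $n_0$ depends on $\varepsilon$, the class and the basis, while $c$ and $C$ do not depend on $\varepsilon$.*

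The remainder is negligible compared with the minimax rate. This leads to the following statements.

**Corollary 3.** *Assume (1), and let $R\ge R_0$, $M\ge M_0$, where $R_0,M_0$ are large enough in terms of $\alpha,p,\theta$ and the basis.*

1. *For every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\hat f,\mathcal F(R,M))}{\mathcal R_n(\mathcal F(R+\varepsilon,M+\varepsilon))}\le1 .$$
2. *With a constant $C$ that does not depend on $R,M$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\hat f,\mathcal F(R,M))}{\mathcal R_n(\mathcal F(R,M))}\le1+C\big(R^{-p/(p+1)}+M^{-1/(1+\theta)}\big).$$
3. *For all $t\ge1$ outside a countable set,*
$$\limsup_{n\to\infty}\rho_n^{-1}\mathcal R_n(\hat f,\mathcal F(tR,tM))=\limsup_{n\to\infty}\rho_n^{-1}\mathcal R_n(\mathcal F(tR,tM)).$$

The third point says that, apart from exceptional radii, $\hat f$ satisfies the bound of [Sar23, Theorem 2] with the smallest asymptotic constant available to any estimator, even one that knows the class. We do not identify this constant. Nor do we prove that $\varepsilon=0$ is always allowed in the first point. The difficulty is that the classes are not convex.

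### 3.4. Convex classes

**Corollary 4.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be convex sets of densities. Suppose that each $\mathcal C_i$ is contained in a class satisfying (1) whose rate obeys $\rho_n=O(\mathcal R_n(\mathcal C_i))$. There is an estimator $\hat f$ that satisfies Theorem 2 and, for every $i$,*
$$\lim_{n\to\infty}\frac{\mathcal R_n(\hat f,\mathcal C_i)}{\mathcal R_n(\mathcal C_i)}=1 .$$

This applies to the densities supported in $[0,1]$ that lie in a Hölder ball, or in a Besov ball with $p\ge1$, for rational parameters, smoothness below $\tau$ and large radii. Any equivalent norm may be used to define the balls. It applies likewise to the fat tailed classes of [Sar23, Section 3.3] with $p\ge1$.

### 3.5. Computational complexity

The estimator of [Sar23] is computable in nearly linear time. Ours starts from almost exactly minimax estimators, for which we have no efficient algorithm, and its remainder decays very slowly. Our results describe what is statistically possible. They do not give a practical substitute for that procedure.

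## 4. Proof of Theorem 2

We first establish an oracle inequality for the selection rule.

**Theorem 5.** *Assume (1) and $\log|\mathcal G|\le e^{\sqrt{\log n}}$. For $n$ large and all $f\in\mathcal F(R,M)$,*
$$\mathbb E\|f-\hat g\|_1\le\big(1+C(\log n)^{-c}\big)\,\mathbb E\Big[\min_{g\in\mathcal G}\|f-g\|_1\Big]+C\rho_n(\log n)^{-c}.$$
*The constants, and the rank from which this holds, do not depend on $\mathcal G$.*

### 4.1. A good tuning

Let $f\in\mathcal F(R,M)$ and $h_k=P(U_k^*)$. Indices with $h_k=0$ contribute nothing to the errors below and are ignored. For $r\ge0$, let
$$G_r=\{k:2^{-r-1}<h_k\le2^{-r}\}.$$
The tail condition at level $0$ gives $|G_r|\lesssim2^{r\theta}$. If $v=\theta$, it also gives $\sum_r|G_r|2^{-r\theta}\lesssim1$.

Set $h_*=n^{-\alpha/(\alpha+1-\theta/p)}$ if $\theta>\theta_0$, and $h_*=1/n$ otherwise. Then $h_*\ge1/n$ and $h_*^{1-\theta}\lesssim\rho_n$, so that
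$$\sum_{k\in G_r}h_k\lesssim\rho_n(2^rh_*)^{-(1-\theta)}.\tag{3}$$
For $K\ge1$ and a tuning $\lambda$, define
$$Q_k=\sum_{j\ge J_k}\sum_{l\in\mathbb Z_j(k)}\min\{|b_{j,l}|,(j-J_k+1)^2t_k\}+\frac{h_k}{nt_k}+\sqrt{\frac{2^{J_k}h_k}{nK}} .$$
This is a function of $N_k$.

**Lemma 3.** *Let $1\le K\le\log n$. There is a tuning, independent of $f$, for which the numbers $a_r=\sum_{k\in G_r}(\mathbb EQ_k^2)^{1/2}$ satisfy*
$$\sum_{r:\,2^{-r}\ge h_*}a_r\lesssim K^{-c}\rho_n,\qquad a_r\lesssim K^{-c}\rho_n(2^rh_*)^C\quad\text{if }2^{-r}<h_*.$$

*Proof.* Let $\bar L=1/\log n$ if $\theta=\theta_0$ and $v=\theta$, and $\bar L=1$ otherwise. Let $\bar R=1/\log n$ if $\theta=\theta_0$ and $u=p=1$, and $\bar R=1$ otherwise. For $h\in[1/n,1]$, define $L(h)$, $j(h)$, $t(h)$ by
$$L(h)=\bar Lh^{-\theta},\qquad t(h)=\sqrt{h2^{-j(h)}/n}=\bar RL(h)^{-1/p}2^{-j(h)(\alpha+1)}.\tag{4}$$
Thus $2^{j(h)(\alpha+1/2)}=\bar RL(h)^{-1/p}\sqrt{n/h}$. This is at least $\sqrt{nh}$ when $\bar R=1$, and at least $\sqrt n/\log n$ otherwise. Hence $j(h)\ge0$. A direct calculation gives
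$$A(h):=L(h)2^{j(h)}t(h)=\bar R^{1/(2\alpha+1)}\bar L^{\gamma_0/\theta_0}\,n^{-\gamma_0}h^{\gamma_0(1-\theta/\theta_0)}.\tag{5}$$
In particular, $A(h)=\rho_n/\log n$ when $\theta=\theta_0$. When $\theta>\theta_0$, we have $2^{j(h_*)}=nh_*$ and $A(h_*)=\rho_n$.

By (1), we may choose $s$ with $1/(\alpha+1)<s<\min\{p,1\}$. Put $\zeta=s(\alpha+1)-1>0$. The tuning assigns to $h$ a pair $(J,t)$ such that $2^J$ and $t$ are within a factor $2$ of
$$K^{1/2}2^{j(h)}\quad\text{and}\quad K^{\zeta/4}t(h).$$

Fix $r$ and put $h=\max\{2^{-r},1/n\}$. Denote the two values just displayed by $2^{J^\circ}$ and $t^\circ$. For $k\in G_r$, let $Z_k=\max\{\hat h_k/h,h/\hat h_k\}$. All moments of $Z_k$ are bounded, since the binomial variable $N_k$ satisfies
$$\mathbb E(1+N_k)^a\le C_a(1+nh_k)^a\quad\text{for every real }a.\tag{6}$$
As $2^{j(\cdot)}$ and $t(\cdot)$ are power functions, $2^{J_k}$ and $t_k$ are within a factor $CZ_k^C$ of $2^{J^\circ}$ and $t^\circ$.

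Let $\omega(x)=\min\{2^{\zeta x/2},2^{2\zeta x}\}$. Then $1_{x\ge0}(x+1)^2\lesssim\omega(x)$ and $\omega(x+y)\le2^{2\zeta|y|}\omega(x)$. Using $\min\{b,t\}\le b^st^{1-s}$, we get
$$(\mathbb EQ_k^2)^{1/2}\lesssim(t^\circ)^{1-s}\sum_{j\ge0}\omega(j-J^\circ)\sum_{l\in\mathbb Z_j(k)}|b_{j,l}|^s+\frac h{nt^\circ}+\sqrt{\frac{2^{J^\circ}h}{nK}} .\tag{7}$$

Write $|G_r|=x_rL(h)$. Write $\bar Ry_{j,r}2^{-j\sigma}$ for the $\|\cdot\|_{p,u}$ quasi-norm of $b_{j,\cdot}$ restricted to $\bigcup_{k\in G_r}\mathbb Z_j(k)$. This set has at most $C2^j|G_r|$ elements, and each $l$ belongs to a bounded number of the sets $\mathbb Z_j(k)$. A sequence $x$ with $N$ entries satisfies $\sum|x_l|^s\lesssim\|x\|_{p,\infty}^sN^{1-s/p}$. Therefore, by (4),
$$t(h)^{1-s}\sum_{k\in G_r}\sum_{l\in\mathbb Z_j(k)}|b_{j,l}|^s\lesssim A(h)\,2^{-\zeta(j-j(h))}\,y_{j,r}^s\,x_r^{1-s/p}.$$
Moreover, $L(h)h/(nt(h))=L(h)\sqrt{2^{j(h)}h/n}=A(h)$.

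We have $y_{j,r}^sx_r^{1-s/p}\lesssim1+x_r+y_{j,r}$, because either $y_{j,r}\le R$ or $p=1$. Summing (7) over $G_r$ thus gives
$$a_r\lesssim K^{-c}A(h)z_r,\qquad z_r=1+x_r+\sum_{j\ge0}2^{-\zeta|j-J^\circ|/2}y_{j,r},$$
with $c=\min\{1,\zeta\}/4$.

If $\theta\ne\theta_0$, then $z_r\lesssim\max\{1,2^r/n\}^\theta$. Both claims follow from (5), the first by summing a geometric series.

Suppose that $\theta=\theta_0$. Then $\sum_{2^r\le n}x_r\lesssim\log n$ for both types of tails. If $\bar R=1$, the $y_{j,r}$ are bounded. If not, then $u=p=1$ and $\theta=1/2$. In that case $J^\circ$ does not depend on $r$, and $\sum_ry_{j,r}\lesssim\log n$ for every $j$. In all cases,
$$\sum_{2^r\le n}z_r\lesssim\log n,\qquad z_r\lesssim(2^r/n)^\theta\log n\quad\text{if }2^r>n.$$
Since $A(h)=\rho_n/\log n$, the proof is complete. $\square$

We now relate $Q_k$ to the thresholding error. For real $b,\hat b$ and $t>0$,
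$$|\hat b1_{\{|\hat b|>t\}}-b|\le\tfrac32\min\{|b|,t\}+6(\hat b-b)^2/t .$$
This is checked by separating the cases $|\hat b-b|\le t/2$ and $|\hat b-b|>t/2$. Besides, $\sum_{l\in\mathbb Z_j(k)}\operatorname{Var}\hat b_{j,l}\lesssim h_k/n$. Define
$$f_k^\circ=\sum_{j<J_k}\sum_lb_{j,l}\bar\psi_{j,l}+\tilde f_k,\qquad\Xi_k=\int_{U_k}|f-f_k^\circ|+\sqrt{\frac{2^{J_k}h_k}{nK}}.$$
The $\hat b_{j,l}$ are independent of $N_k$, so
$$\mathbb E[\Xi_k\mid N_k]\lesssim Q_k.\tag{8}$$

### 4.2. Proof of Theorem 5

Let $\mathbb E'$ denote expectation given $X_1,\dots,X_{n'}$, and set
$$\Delta=\max_{g\in\mathcal G,\lambda\in\Lambda}|\hat L(g,\lambda)-\mathbb E'\hat L(g,\lambda)|.$$
By Lemma 1, changing one of the last $m$ observations changes $\hat L(g,\lambda)$ by at most $C7^D/m$. The bounded differences inequality and a union bound give
$$\mathbb E\Delta\lesssim7^D\sqrt{\log(2|\mathcal G||\Lambda|)/m}\le n^{-1/2}e^{C\sqrt{\log n}}.\tag{9}$$
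Since $|S_q(i)-q|\le C7^Di/m$, the series defining $\hat L(g,\lambda)$ may be integrated term by term. Lemma 1 then shows that $\mathbb E'\hat L(g,\lambda)\le\|f-g\|_1$. Hence, for all $g\in\mathcal G$,
$$\hat L(g)\le\|f-g\|_1+\Delta.\tag{10}$$

For the reverse inequality, take $K=(\log n)^{1/16}$ and the tuning $\lambda$ of Lemma 3. Put $\eta=4d^2/T$. On each interval of the subdivision of $U_k$, both $f_k^\circ-g$ and $-g$ belong to the space to which Lemma 2 was applied. Therefore
$$\sum_{A\subset U_k}\Big|\int_A(f-g)\Big|\ge(1-\eta)\int_{U_k}|f-g|-2\min\Big\{h_k,\int_{U_k}|f-f^\circ_k|\Big\},$$
where $A$ runs over $\pi(g,\lambda)$. There are at most $2^{J_k}T^d$ such sets in $U_k$, and $m\sqrt D/T^d\gtrsim nK$. By the Cauchy–Schwarz inequality,
$$\sum_{A\subset U_k}\nu_{m\sqrt D}(P(A))\lesssim\min\Big\{h_k,\sqrt{2^{J_k}h_k/(nK)}\Big\}.$$
Set $W=\sum_k\min\{h_k,\Xi_k\}$, which does not depend on $g$. Lemma 1 now gives, for all $g\in\mathcal G$,
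$$\hat L(g)\ge(1-\eta)\|f-g\|_1-CW-\Delta.\tag{11}$$
From (10), (11) and the definition of $\hat g$,
$$(1-\eta)\|f-\hat g\|_1\le\min_{g\in\mathcal G}\|f-g\|_1+CW+2\Delta .$$

By (3), (8) and Lemma 3,
$$\mathbb EW\lesssim K^{-c}\rho_n+\rho_n\sum_{r:\,2^rh_*>1}\min\big\{K^{-c}(2^rh_*)^C,(2^rh_*)^{-(1-\theta)}\big\}\lesssim K^{-c'}\rho_n$$
for some $c'>0$. Finally, $\eta\lesssim(\log n)^{-c}$, and (9) is $O(\rho_n/\log n)$ because $\gamma<1/2$. $\square$

### 4.3. Proof of Theorem 2: intermediate lemmas

The first lemma controls the cost of setting $m$ observations aside.

**Lemma 4.** *Let $\mathcal A,\mathcal B$ be sets of densities, $f_0$ a density and $\eta\in(0,1)$. Suppose that $(1-\eta)f+\eta f_0\in\mathcal B$ for all $f\in\mathcal A$. Then, for $n_1\le n$,*
$$\mathcal R_{n_1}(\mathcal A)\le\frac{\mathcal R_n(\mathcal B)}{1-\eta}+\mathbb P\big(\mathrm{Bin}(n,\eta)<n-n_1\big).$$

*Proof.* Let $g$ be an estimator based on $n$ observations. Generate $n$ points one after the other. Each is drawn from $f_0$ with probability $\eta$, and is otherwise the next unused observation from $f$. With an unlimited supply of observations, this produces a sample from $(1-\eta)f+\eta f_0$.

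If $n_1$ observations suffice, compute $g$ on this sample and return $(g-\eta f_0)/(1-\eta)$. Otherwise return $0$, whose loss is $1$. The risk is at most $\mathcal R_n(g,\mathcal B)/(1-\eta)$ plus the probability of failure. Averaging over the auxiliary randomness does not increase it, since the loss is convex. $\square$

For $\eta=2m/n$ and $n_1=n'$, the last probability is at most $e^{-m/4}$ by Chernoff's inequality.

The second lemma lets us move the exponents to the grid. Consider parameters such that
$$0\le1/p'-1/p\le1/n,\qquad0\le\theta-\theta'\le1/n,\qquad1/n\le\alpha'-\alpha\le2/n.\tag{12}$$
The classes with primed and unprimed parameters are taken to be of the same type.

**Lemma 5.** *Assume (1) and (12), and let $\varepsilon>0$. For $n$ large:*

1. *$\mathcal F_{\alpha',p',\theta'}(R',M')\subset\mathcal F_{\alpha,p,\theta}(R',M')$ for all $R'>0$ and $M'\ge1$.*
2. *Every $f\in\mathcal F_{\alpha,p,\theta}(R,M)$ is within $\mathbb L^1$ distance $n^{-3}$ of some $f'\in\mathcal F_{\alpha',p',\theta'}(R+\varepsilon,M+\varepsilon)$.*

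It is proved in Appendix C.

### 4.4. Proof of Theorem 2 and of its corollaries

*Proof of Theorem 2.* For $n$ large, the grid of Section 3.3 contains a class $\mathcal F'$ whose exponents satisfy (12), with $R'-R$ and $M'-M$ in $[\varepsilon/3,2\varepsilon/3]$. Let $g$ be the associated candidate.

Take $f\in\mathcal F(R,M)$, and let $f'\in\mathcal F'$ be given by Lemma 5. The laws of the samples under $f$ and $f'$ are within total variation distance $n^{-2}$, and the loss of $g$ is at most $3$. Thus
$$\mathbb E\|f-g\|_1\le\mathcal R_{n'}(\mathcal F')+2/n .$$

By Lemma 5, $\mathcal F'\subset\mathcal F(R+2\varepsilon/3,M+2\varepsilon/3)$. Let $\eta=2m/n$, which tends to zero. By (2), $(1-\eta)\mathcal F'+\eta\chi\subset\mathcal F(R+\varepsilon,M+\varepsilon)$ for $n$ large. Lemma 4 yields
$$\mathbb E\|f-g\|_1\le\frac{\mathcal R_n(\mathcal F(R+\varepsilon,M+\varepsilon))}{1-2m/n}+\frac3n .$$
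The list has polynomial size, so Theorem 5 applies. To conclude, note that Proposition 1 gives
$$\mathcal R_n(\mathcal F(R+\varepsilon,M+\varepsilon))\le\mathcal R_n(\mathcal F(R+1,M+1))\lesssim\rho_n.\qquad\square$$

*Proof of Corollary 3.* The first point follows from Theorem 2 and the lower bound of Proposition 1.

For the second, let $\eta=C_1(R^{-p/(p+1)}+M^{-1/(1+\theta)})$ and $\varrho=p/(p+1)$. We choose $C_1$ large, and then $R_0,M_0$ so that $\eta\le1/2$. We have
$$((1-\eta)R)^\varrho+(\eta|\chi|_B)^\varrho\le R^\varrho-\varrho\eta R^\varrho+|\chi|_B^\varrho<R^\varrho .$$
The same holds for $|\cdot|_T$, with radius $M^{1/\theta}$ and exponent $\theta/(1+\theta)$. By (2), $(1-\eta)\mathcal F(R+\varepsilon,M+\varepsilon)+\eta\chi\subset\mathcal F(R,M)$ for some $\varepsilon>0$. Apply Lemma 4 with $n_1=n$, and then the first point.

For the third, the right-hand side is a finite non-decreasing function of $t$. Theorem 2 gives the equality at each of its continuity points. $\square$

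*Proof of Corollary 4.* For each $i\le n$, add to the list an estimator whose maximal risk on $\mathcal C_i$ is at most $\mathcal R_{n'}(\mathcal C_i)+1/n$. Lemma 4, with $\mathcal A=\mathcal B=\mathcal C_i$ and any $f_0\in\mathcal C_i$, shows that this is at most $(1+o(1))\mathcal R_n(\mathcal C_i)$. Theorem 5 gives the result. $\square$

## A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

All constants in this proof are universal. Let $k=\lfloor(m-1)/D\rfloor$. For $1\le a\le k$, the function $\Psi(x)=\mathbb P(\mathrm{Bin}(k,x)\ge a)$ is an increasing bijection of $[0,1]$.

**Step 1.** For $q\in[0,1]$, we find $a$ and a random variable $V\in[0,1]$, with a polynomial density of degree less than $D$, such that $Z_q=\Psi^{-1}(V)$ satisfies
$$\mathbb E|\sqrt{Z_q}-\sqrt q|\le C_1(mD)^{-1/2}.\tag{13}$$
Since $1/k\lesssim(mD)^{-1/2}$, a value $q\ge k/(k+1)$ may be replaced by $(k-1)/(k+1)$. We therefore assume $q<k/(k+1)$.

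For $t\in[0,\pi]$, put $w(t)=(1-\cos t)/2$ and $H(t)=\sqrt{k\Psi^{-1}(w(t))}$. Define $t_0$ by $w(t_0)=\Psi(q)$.

*Case $q<1/(k+1)$.* Take $a=1$. Then $\Psi(q)\le1-1/e$ and $H^2=k(1-(1-w)^{1/k})\ge w$. Differentiating gives $H'(t)\le1/(2\cos(t/2))$.

*Case $q\ge1/(k+1)$.* The mode $\mu=\lfloor(k+1)q\rfloor$ of $\mathrm{Bin}(k,q)$ lies in $[1,k-1]$. The ratio of the probabilities of $\mu+1$ and $\mu$ is at least
$$\frac{(k-\mu)\mu}{(\mu+1)(k+1-\mu)}\ge\frac14 .$$
Hence no atom exceeds $4/5$, and we can choose $a$ with $\Psi(q)\in[1/10,9/10]$.

The map $w\mapsto\sqrt{k\Psi^{-1}(w)}$ is the quantile function of the density proportional to $y^{2a-1}(1-y^2/k)^{k-a}$ on $(0,\sqrt k)$. The second derivative of minus its logarithm is at least $(2a-1)/k+2(k-a)/k\ge1$. For such a density, the increasing map that transports the standard normal law to it is $1$-Lipschitz [Caf00]. The derivative of the quantile function is thus at most that of the normal quantile function, and hence at most $C/(w(1-w))$. This gives $H'(t)\le C/\sin t$.

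In both cases, we obtain
$$|H(t)-H(t_0)|\le C|t-t_0|\ \text{ for }|t-t_0|\le c,\qquad\int_0^\pi|H(t)-H(t_0)|\,dt\le C.\tag{14}$$

Let $\ell=\lfloor D/2\rfloor$ and let $\Gamma(t)=\big(\sin(\ell t/2)/(\ell\sin(t/2))\big)^4$ be Jackson's kernel. Let $\Theta$ have density proportional to
$$[\Gamma(t-t_0)+\Gamma(t+t_0)]\sin t\quad\text{on }[0,\pi].$$
The bracket is a polynomial in $\cos t$ of degree at most $2\ell-2$. So $V=w(\Theta)$ has a polynomial density of degree less than $D$.

The normalising constant is at least $c(\sin t_0+1/\ell)/\ell$. The bracket is at most $C(1+\ell|t-t_0|)^{-4}$, and $\sin t\le\sin t_0+|t-t_0|$. The density of $\Theta$ is therefore at most $C\ell(1+\ell|t-t_0|)^{-3}$. With (14), this gives $\mathbb E|H(\Theta)-H(t_0)|\le C/\ell$. Dividing by $\sqrt k$ proves (13).

**Step 2.** We have $\mathbb P(Z_q>x)=\sum_{i\le D}c_i\Psi(x)^i$, where the polynomial $\sum c_iw^i=\mathbb P(V>w)$ is bounded by $1$ on $[0,1]$. Its coefficients in the Chebyshev basis of $[0,1]$ are at most $2$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of the $i$th Chebyshev polynomial of $[0,1]$ sum to at most $7^i$. Hence $\sum|c_i|\le3\cdot7^D$.

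Now $\Psi(x)^i$ is the probability of an event determined by $ik\le m-1$ Bernoulli trials of parameter $x$. Conditioning on the number of successes in $m-1$ trials gives a function $\xi$, not depending on $x$, such that
$$|\xi|\le3\cdot7^D,\qquad\mathbb E\,\xi(\mathrm{Bin}(m-1,x))=\mathbb P(Z_q>x).$$
Put $Y_q(i)=m^{-1}\sum_{0\le l<i}\xi(l)$. The derivative in $x$ of $\mathbb EY_q(N)$ is $\mathbb E\,\xi(\mathrm{Bin}(m-1,x))$. Therefore $\mathbb EY_q(N)=\mathbb E\min\{x,Z_q\}$.

We have $|\min\{x,z\}-\min\{x,q\}|\le\min\{x,2\sqrt x|\sqrt z-\sqrt q|\}$. By (13),
$$|\mathbb EY_q(N)-\min\{x,q\}|\le C\nu_{mD}(x).\tag{15}$$

**Step 3.** It remains to fix the sign of the bias. Let $q_0=1/(m\sqrt D)$ and
$$\Omega(i)=Y_{q_0}(i)+\frac{\sqrt i}{m\sqrt D}.$$
By (13) and Markov's inequality, $\mathbb P(Z_{q_0}\ge q_0/4)\ge1/2$ if $D_0$ is large. Hence $\mathbb EY_{q_0}(N)\ge\min\{x,q_0\}/8$. Hölder's inequality gives $mx/\sqrt{1+mx}\le\mathbb E\sqrt N\le\sqrt{mx}$.

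Distinguishing $x\le1/m$ from $x>1/m$ for the lower bound, and using (15) for the upper bound, we find
$$c\,\nu_{mD}(x)\le\mathbb E\,\Omega(N)\le C\nu_{m\sqrt D}(x).$$
Since $|x-q|=x+q-2\min\{x,q,1\}$, the function
$$S_q(i)=q+i/m-2Y_{\min\{q,1\}}(i)-C_2\Omega(i)$$
has the required properties when $C_2$ is large enough. $\square$

### A.2. Proof of Lemma 2

By Auerbach's lemma, $E$ has a basis $(e_i)$ such that $\|e_i\|_1\le1$ and $|a_i|\le2\|e\|_1$ whenever $e=\sum a_ie_i$. The factor $2$ leaves room to take the first suitable basis among the rational combinations of given generators, so the choice can be made measurably.

Put $w=\sum|e_i|$, so that $\int w\le d$. Cut $[-1,1]^{\dim E}$ into cubes of side $2/T$. Partition $I$ according to the cube that contains $(e_i(x)/w(x))_i$, with the convention $0/0=0$.

If $e$ has a constant sign on a cell $A$, then $|\int_Ae|=\int_A|e|$. Otherwise, since $e/w$ oscillates on $A$ by at most $4d\|e\|_1/T$, we have $|e|\le4d\|e\|_1w/T$ on $A$. The cells of the second kind carry at most $4d^2\|e\|_1/T$ of the integral of $|e|$. $\square$

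## B. Proof of Proposition 1

### B.1. Upper bound

Use the tuning of Lemma 3 with $K=1$, and let $B\ge e$ be a large constant. On $U_k$, estimate $f$ by $0$ if $N_k\le Bnh_*$, and otherwise by
$$\sum_{j<J_k}\sum_l\hat b_{j,l}\bar\psi_{j,l}+\tilde f_k.$$
Given $N_k$, the Cauchy–Schwarz inequality bounds the expected error on $U_k$ of the levels $j<J_k$ by $C\sqrt{2^{J_k}h_k/n}$. By (8), the risk is at most a constant times
$$\sum_kh_k\,\mathbb P(N_k\le Bnh_*)+\sum_k(\mathbb EQ_k^2)^{1/2}\,\mathbb P(N_k>Bnh_*)^{1/2}.$$
By (6) with $a=-1$, the first sum is $\lesssim\sum_k\min\{h_k,h_*\}\lesssim h_*^{1-\theta}\lesssim\rho_n$.

Since $nh_*\ge1$, Chernoff's inequality gives $\mathbb P(N_k>Bnh_*)\le(h_k/h_*)^B$ when $h_k\le h_*$. If $B/2$ exceeds the exponent $C$ in Lemma 3, the second sum is also $O(\rho_n)$. $\square$

### B.2. Lower bound

As in [Sar23, Appendix E], we perturb several plateaus of different heights. Constants in this section do not depend on $R,M$. We use the functions in (4) and (5), and a set $\mathcal H$ of heights chosen as follows.

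- If $\theta<\theta_0$, then $\mathcal H=\{2^{-1/(1-\theta)}\}$.
- If $\theta>\theta_0$, then $\mathcal H=\{h_*\}$.
- If $\theta=\theta_0$, then $\mathcal H=\{2^{-Bi}:i\in\mathbb N,\ \delta\log n<i\le2\delta\log n\}$.

In the last case, $(\alpha+1/2)j(h)$ is an affine function of $\log_2h$ with slope $\theta_0/p-1/2$. This slope vanishes only for $p=1$. We take $B\ge1$ so large that the levels $j_h=\lfloor j(h)\rfloor$ are distinct when $p\ne1$, and then take $\delta$ small.

For $n$ large and $h\in\mathcal H$, we then have in all three cases
$$L(h)\ge1,\qquad2^{j(h)}\le nh,\qquad\sum_{h\in\mathcal H}hL(h)\le\tfrac12,\qquad\sum_{h\in\mathcal H}A(h)\gtrsim\rho_n,$$
and $\min_{h\in\mathcal H}L(h)2^{j_h}\to\infty$. Define
$$f_0=\Big(1-\sum_{h\in\mathcal H}hL(h)\Big)\chi+\sum_{h\in\mathcal H}h\,\chi\Big(\frac{\cdot-x_h}{L(h)}\Big),$$
where the points $x_h$ make the supports far apart.

In the middle third of the plateau of height $h$, select a number of order $L(h)2^{j_h}$ of wavelets $\bar\psi_{j_h,l}$ with disjoint supports. Add each of them to $f_0$ with a coefficient $\pm c_1t(h)$. Since $t(h)2^{j_h}\le\sqrt{h2^{j(h)}/n}\le h$, every choice of signs gives a density when $c_1$ is small.

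We check that $|f|_B$ and $|f|_T$ are bounded for these densities.

*Tails.* At level $j$, the plateau of height $h$ contributes $O(L(h)2^j)$ masses of size $O(h2^{-j})$. The strong condition holds because $\sum_hL(h)h^\theta=|\mathcal H|\bar L\lesssim1$ when $v=\theta$. The weak condition holds because the lengths $L(h)\le h^{-\theta}$ grow geometrically.

*Smoothness of $f_0$.* By the vanishing moments of $\psi$, a plateau has $O(L(h)2^j)$ coefficients at level $j$, each of size $O(h2^{-j}(2^jL(h))^{-\tau})$. Its seminorm is thus $\lesssim hL(h)^{1/p-\tau}\le hL(h)$. These numbers decay geometrically, so $|f_0|_B\lesssim1$ by (2).

*Smoothness of the perturbation.* By (4), the coefficients added on one plateau have $\ell^p$ quasi-norm $\lesssim\bar R2^{-j_h\sigma}$. This suffices when the levels are distinct. Otherwise $p=1$ and $\theta=\theta_0$. For $u=1$, we use $|\mathcal H|\bar R\lesssim1$. For $u=\infty$, we use that the numbers of coefficients grow geometrically with $1/h$, while their sizes are inversely proportional to these numbers up to constants.

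All these densities therefore lie in $\mathcal F(R_0,M_0)$ for suitable $R_0,M_0$. Changing one sign on the plateau of height $h$ moves the density by order $t(h)$ in $\mathbb L^1$. The corresponding $\chi^2$ divergence is at most $Cc_1^2t(h)^22^{j_h}/h\le Cc_1^2/n$. The supports are disjoint, so Assouad's lemma [Tsy09, Section 2.7.2], applied coordinate by coordinate with the weights $t(h)$, gives
$$\mathcal R_n(\mathcal F(R_0,M_0))\gtrsim\sum_{h\in\mathcal H}L(h)2^{j_h}t(h)\gtrsim\rho_n.\qquad\square$$

## C. Proof of Lemma 5

### C.1. The inclusion

By (12), $p'\le p$ and $\alpha'+1-1/p'\ge\sigma$. This gives the smoothness condition.

For the tails, write $\theta=a\theta'+(1-a)$ with $a\in(0,1]$, and recall that $\sum_lF_{j,l}=1$. In the strong case, Hölder's inequality gives
$$\sum_lF_{j,l}^\theta\le\big(M'2^{j(1-\theta')}\big)^a\le M'2^{j(1-\theta)}.$$
In the weak case, $|\{l:F_{j,l}\ge t\}|$ is at most both $M'2^{j(1-\theta')}t^{-\theta'}$ and $1/t$. We take the geometric mean of these bounds with weights $a$ and $1-a$. $\square$

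### C.2. An almost diagonal bound

The following estimate is of a standard kind. Put $x_{j,l}=l2^{-\max\{j,0\}}$ and $\|b\|_*=\sup_{j\ge-1}2^{j\sigma}\|b_{j,\cdot}\|_{p,u}$. Fix $\delta>0$ with
$$3\delta\le\min\{\tau-\alpha,\ \alpha-(1/p-1)_+\}.$$
Call a matrix *admissible* if its entry in row $(j,k)$ and column $(i,l)$ satisfies two conditions:

- it is $O\big(2^{\delta|i-j|}2^{-(j-i)_+(1+\tau)}\big)$;
- it vanishes unless $|x_{j,k}-x_{i,l}|\le C2^{-\min\{i,j\}}$.

Then
$$\text{an admissible matrix is bounded for }\|\cdot\|_*.\tag{16}$$

To see this, consider a $0$–$1$ matrix with at most $a$ ones per row and $a'$ ones per column. Its norm on $\ell^r$ is at most $a^{(1-1/r)_+}a'^{1/r}$, for every $r\in(0,\infty]$. By Marcinkiewicz interpolation between two exponents close to $p$ [BL76, Section 5.3], its norm for $\|\cdot\|_{p,u}$ is $\lesssim a^{(1-1/p)_++\delta}a'^{1/p+\delta}$. No interpolation is needed when $p=\infty$.

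For the block $(j,i)$, we have $a\lesssim2^{(i-j)_+}$ and $a'\lesssim2^{(j-i)_+}$. After multiplication by $2^{j\sigma}$, the contribution of this block is therefore at most $C\|b\|_*$ times
$$2^{-(j-i)(\tau-\alpha-2\delta)}\ \text{ if }i\le j,\qquad2^{-(i-j)(\alpha-(1/p-1)_+-2\delta)}\ \text{ if }i>j.$$
Summing over $i$ by subadditivity proves (16).

### C.3. The approximation

We cut off the far tails and then remove the finest levels. Both operations are gradual, so that they preserve positivity and barely change the radii. All $o(1)$ terms are uniform in $f$.

**Step 1: cutting off the tails.** Let $S$ be the union of the $U_k$ with $P(U_k)>n^{-C}$. By the tail condition, $P(S^c)\le n^{-4}$ for $C$ large.

Choose a smooth $w:\mathbb R\to[0,1]$ that equals $1$ on $S$, vanishes at distance more than $2n$ from $S$, and has derivatives of orders $1,\dots,\tau$ of size $O(1/n)$. It is obtained by mollifying the indicator of the $n$-neighbourhood of $S$. Put $g=wf$. This function is supported in at most $n^C$ unit intervals, and $\|f-g\|_1\le n^{-4}$.

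For $j\ge0$,
$$b_{j,k}(g)=w(x_{j,k})b_{j,k}(f)+\sum_{i,l}b_{i,l}(f)\int(w-w(x_{j,k}))\bar\psi_{i,l}\psi_{j,k}.$$
The integral is $O(n^{-1}2^{-(j-i)_+(1+\tau)})$. This is immediate for $i\ge j$. For $i<j$, it follows from Taylor's formula and the vanishing moments of $\psi$. In the Haar case, we use that $\bar\psi_{i,l}$ is then constant on the support of $\psi_{j,k}$.

At most $n^C$ coefficients of level $-1$ enter these sums. Since $\theta\le p$, we have $\|b_{-1,\cdot}(f)\|_{p,\infty}\lesssim1$. These coefficients thus have $\|\cdot\|_{p,u}$ quasi-norm $O((\log n)^{1/p})$. By (16) and subadditivity,
$$|g|_B\le R+o(1),\qquad\|b(g)\|_*\lesssim(\log n)^{1/p}.$$

**Step 2: smoothing.** Let $B=\lceil\sqrt n\rceil$, $\chi_J=2^J\chi(2^J\cdot)$ and
$$g'=\frac1B\sum_{J=B+1}^{2B}\chi_J*g .$$
For the Haar basis, we take instead the partial sum of the expansion of $g$ up to level $B$. It is non-negative and satisfies (18) below trivially.

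For the other bases, we claim that for $j\ge0$,
$$2^{j\sigma}\big\|b_{j,\cdot}(\chi_J*g)-1_{j\le J}\,b_{j,\cdot}(g)\big\|_{p,u}\lesssim2^{-c|j-J|}\|b(g)\|_*.\tag{17}$$

Suppose that $j\le J$. The entry $\int(\chi_J*\bar\psi_{i,l}-\bar\psi_{i,l})\psi_{j,k}$ is $O(2^{-(j-i)_+(1+\tau)})$, as in Step 1. It is also $O(2^{i-J})$, since $\bar\phi$ and $\bar\psi$ are Lipschitz. Take a geometric mean of these two bounds, with a small weight $c$ on the second. The matrix is then $2^{-c(J-j)}$ times an admissible one, and (16) applies.

Suppose that $j>J$. The entry $\int(\chi_J*\bar\psi_{i,l})\psi_{j,k}$ is $O(2^{-(j-\min\{i,J\})(1+\tau)})$. It vanishes unless $|x_{j,k}-x_{i,l}|\le C2^{-\min\{i,J\}}$. Hence
$$|b_{j,k}(\chi_J*g)|\le2^{-(j-J)(1+\tau)}\,y_{\lfloor k2^{J-j}\rfloor},$$
where $y$ is level $J$ of the image of $|b(g)|$ under an admissible matrix. Each entry of $y$ is repeated $2^{j-J}$ times. By (16), the left-hand side of (17) is $\lesssim2^{-(j-J)(\tau-\alpha)}\|b(g)\|_*$. This proves the claim.

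Summing (17) over $J$ by subadditivity gives numbers $\mu_j\in[0,1]$, equal to zero for $j>2B$, such that
$$2^{j\sigma}\|b_{j,\cdot}(g')-\mu_jb_{j,\cdot}(g)\|_{p,u}\lesssim B^{-1}(\log n)^{1/p}\,2^{-c(j-2B)_+}.\tag{18}$$

Level $i$ of $g$ has at most $n^C2^i$ non-zero coefficients. Since $\alpha>(1/p-1)_+$, this gives $\sum_l|b_{i,l}(g)|\le n^C2^{-ci}$. Consequently, for all the bases,
$$\|g'-g\|_1\lesssim\sum_{i\ge-1}n^C2^{-ci}\min\{1,2^{i-B}\}\le n^C2^{-c'B}.$$
The function $g'-g$ is supported in $n^C$ unit intervals. Hölder's inequality then gives $|g'-g|_T\le n^C\|g'-g\|_1=o(1)$. Also $|g|_T\le|f|_T$.

Set $f'=g'/\int g'$. This density satisfies
$$\|f-f'\|_1\le n^{-3},\qquad|f'|_B\le R+o(1),\qquad|f'|_T^\theta\le M+o(1).$$

**Step 3: changing the exponents.** For a sequence with $N$ non-zero entries, lowering the exponent from $p$ to $p'$ multiplies the weak or strong quasi-norm by at most $N^{1/p'-1/p}$. At level $j$, the coefficients and the masses of $f'$ have $N\le n^C2^j$.

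By (12), the term of index $j$ in the smoothness condition is thus multiplied by at most $n^{C/n}2^{Cj/n}$. This is $1+o(1)$ for $j\le2B$. For $j>2B$, it is absorbed by the decay in (18).

In the tail condition, the factor $2^{j(1/\theta'-1/\theta)}$ cancels exactly against the change of normalisation. What remains is $n^{C/n}=1+o(1)$.

Hence $f'\in\mathcal F_{\alpha',p',\theta'}(R+\varepsilon,M+\varepsilon)$ for $n$ large. $\square$
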